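# Fixed versus Adjusted Parameters in Nikaido–Isoda Descent: Condition Number Thresholds for Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized equilibria of a generalized Nash equilibrium problem are the zeros of a difference $V_{\alpha\beta}$ of two regularized Nikaido–Isoda gap functions. Qu and Zhao minimize this function while driving $\alpha$ to $0$ and $\beta$ to $\infty$. We determine how far their assumption on the costs can be replaced by a bound on the condition number of the pseudo-gradient. We consider $N$-player games with $C^2$ costs, a compact convex shared set, and a globally strongly monotone and Lipschitz pseudo-gradient. For any fixed $\alpha<\beta$, the threshold at which spurious stationary points appear is exactly $\sqrt{N/(N-1)}$. Adjusting the parameters raises the threshold for convergence for every $N\ge2$, and the new threshold is $1+\frac{4}{(6+\pi)\sqrt N}+O(N^{-3/4})$. The limiting examples are smooth games on a box in which descent is trapped at a local minimizer. The constant comes from one of Michell's optimal trusses.

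## 1. Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, player $v\in\{1,\dots,N\}$ chooses a block $x^v\in\mathbb R^{n_v}$ of a vector $x=(x^v,x^{-v})\in\mathbb R^n$. The player minimizes a cost $\theta_v(x)$ subject to $x\in X$, taking the other blocks as given. The *pseudo-gradient* of the game is $F=(\nabla_{x^v}\theta_v)_{v}$. We write $F'$ for its Jacobian, $\operatorname{sym}A=(A+A^T)/2$, and $\|A\|$ for the spectral norm. The following is assumed throughout.

**Assumption 1.** We have $N\ge2$, and $X$ is nonempty, compact and convex. Each $\theta_v$ belongs to $C^2(\mathbb R^n)$ and is convex in $x^v$.

The Nikaido–Isoda function and its regularized value functions are

$$\Psi(x,y)=\sum_v\big[\theta_v(x)-\theta_v(y^v,x^{-v})\big],\qquad V_\alpha(x)=\max_{y\in X}\Big\{\Psi(x,y)-\frac\alpha2|x-y|^2\Big\}.$$

For $\alpha>0$ the maximizer $y_\alpha=y_\alpha(x)$ is unique. For $\beta>\alpha>0$ put $V_{\alpha\beta}=V_\alpha-V_\beta$.

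**Definition 1.** A point $x\in X$ is a *normalized Nash equilibrium* if $V_0(x)=0$.

These points are the solutions of the variational inequality for $F$ on $X$. There is exactly one when $F$ is strongly monotone. We use the following facts from von Heusinger and Kanzow [2]; for (a) see also [1, Lemma 6].

**Theorem 2.** *Let $\beta>\alpha>0$.*

(a) *$V_{\alpha\beta}(x)\ge\frac{\beta-\alpha}2|x-y_\beta|^2$, and the zeros of $V_{\alpha\beta}$ are the normalized Nash equilibria.*

(b) *$V_\alpha$ is continuously differentiable, and*

$$\nabla V_\alpha(x)=\sum_v\big[\nabla\theta_v(x)-\nabla\theta_v(y_\alpha^v,x^{-v})\big]+r_\alpha,\tag{1}$$

*where $r_\alpha=(\nabla_{x^v}\theta_v(y_\alpha^v,x^{-v}))_v-\alpha(x-y_\alpha)$ satisfies $\langle r_\alpha,y-y_\alpha\rangle\ge0$ for all $y\in X$.*

By Danskin's theorem, (b) also holds for $\alpha=0$ when $F$ is strongly monotone.

The convergence theory for descent on $V_{\alpha\beta}$ rests on the quantity

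$$T(x;y,z)=\sum_v\big\langle\nabla\theta_v(z^v,x^{-v})-\nabla\theta_v(y^v,x^{-v}),\,z-y\big\rangle .$$

It is shown in [2] that stationary points are equilibria if

$$T(x;y_\beta,y_\alpha)>0\quad\text{whenever }y_\alpha\ne y_\beta.\tag{2}$$

Qu and Zhao [1] let $\alpha\to0$ and $\beta\to\infty$, and assume instead that

$$T(x;y_\beta,y_\alpha)\ge\sum_v\big\langle\nabla_{x^v}\theta_v(y_\alpha^v,x^{-v})-\nabla_{x^v}\theta_v(y_\beta^v,x^{-v}),\,y_\alpha^v-y_\beta^v\big\rangle.\tag{3}$$

For strongly monotone games (3) implies (2). On these games, therefore, the existing theory shows no benefit from changing the parameters.

Both approaches come from the D-gap function for variational inequalities. There a positive definite Jacobian suffices with fixed parameters [3], and monotonicity suffices with adjusted parameters [4]. The condition number plays no role. For games and equilibrium problems, later descent methods still impose conditions on $\Psi$ itself [5–7]. The recent method of [8] that decreases $V_\alpha$ also needs more than monotonicity of $F$. In [9], best-response dynamics are shown to have attracting cycles in some strongly monotone games. We know of no published result that quantifies how much monotonicity descent on $V_{\alpha\beta}$ needs.

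Let $\mathcal G_N(\kappa)$ be the class of $N$-player games such that, for some $\mu>0$,

$$\operatorname{sym}F'\succeq\mu I\quad\text{and}\quad\|F'\|\le\kappa\mu\qquad\text{on }\mathbb R^n.$$

For given $\alpha<\beta$, let $\kappa_N^{\rm fix}$ be the supremum of those $\kappa$ for which every stationary point of $V_{\alpha\beta}$ is a normalized equilibrium throughout $\mathcal G_N(\kappa)$. Let $\kappa_N^{\rm adj}$ be the supremum of those $\kappa$ for which every run of the second method of [1] (Algorithm 11 below) converges to the equilibrium throughout $\mathcal G_N(\kappa)$. We prove that, for every $N\ge2$,

$$\kappa_N^{\rm fix}=\sqrt{\frac N{N-1}}<\frac{3\sqrt N-1}{3\sqrt N-2}\le\kappa_N^{\rm adj},\tag{4}$$

and that

$$\kappa_N^{\rm adj}=1+\frac{4}{(6+\pi)\sqrt N}+O(N^{-3/4}).\tag{5}$$

Thus adjustment enlarges the admissible range of $\kappa-1$ from order $1/N$ to order $1/\sqrt N$, and no further. These are limits of the merit function, since projection methods solve all of these games.

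The reason for the gap is geometric. The quantity $T$ samples $F'$ along $N$ segments. For fixed parameters the segments can be short and far apart, so the skew parts of $F'$ on them can be unrelated. As $\beta\to\infty$ the segments acquire a common endpoint, and a rigidity inequality of Korn type ties the skew parts together. We take the extremal planar field and its dual truss from Michell [10]. The idea that rotations can vary on a logarithmic scale at small strain goes back to John [11].

Section 2 states our assumption and constructs the vector fields used in the counterexamples. Section 3 proves the rigidity inequality and two properties of $V_{\alpha\beta}$. Section 4 establishes (4) and (5). The letter $C$ and the notation $O(\cdot)$ refer to absolute constants unless stated otherwise.

## 2. Main Assumption

For $d\in\mathbb R^n$, let $u_v\in\mathbb R^n$ have $v$th block $d^v$ and all other blocks zero. The $u_v$ are orthogonal and sum to $d$. Let $K_N$ be the least constant such that

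$$\sum_v\int_0^1\langle u_v,G'(x+tu_v)d\rangle\,dt\ \ge\ -K_N\,\rho\,|d|^2\tag{6}$$

for all block dimensions, all $x,d$, and all $C^1$ maps $G:\mathbb R^n\to\mathbb R^n$ with $\|\operatorname{sym}G'\|\le\rho$. The skew part of $G'$ is unrestricted. Lemma 8 will show that $K_N\le6\sqrt N-3$.

**Assumption 2.** The costs have the form $\theta_v(x)=f_v(x^v)+\tilde\theta_v(x)$ with $f_v$ convex and $C^2$. The pseudo-gradient $\tilde F$ of the costs $\tilde\theta_v$ satisfies $\mu I\preceq\operatorname{sym}\tilde F'\preceq LI$ on $\mathbb R^n$, where $0<\mu\le L$ and

$$L+\mu>K_N(L-\mu).$$

If $K\ge K_N$, $K>1$ and $\kappa<(K+1)/(K-1)$, then every game in $\mathcal G_N(\kappa)$ satisfies Assumption 2 with $f_v=0$.

**Example 3.** Let $\tilde\theta_v=\frac\mu2|x^v|^2+\sum_{w\ne v}\langle x^v,A_{vw}x^w\rangle$ with $A_{wv}=-A_{vw}^T$. Then Assumption 2 holds with $L=\mu$. This covers the strongly monotone quadratic examples of [1]. Assumption 2 also allows nonlinear perturbations of the coupling, of a size that does not depend on the matrices $A_{vw}$.

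In the next two examples $n=N$, the $e_v$ are the coordinate vectors, and $\mathbf 1=\sum_ve_v$. Given $\varepsilon,\sigma>0$, we use a smooth cutoff $\chi:[0,\infty)\to[0,1]$ such that

$$\chi=1\text{ near }0,\qquad\chi=0\text{ on }[\sigma,\infty),\qquad t|\chi'(t)|\le\varepsilon.\tag{7}$$

A suitable step function of $\varepsilon\log(t/\sigma)$, made smooth, has these properties.

**Example 4.** Let $S_v=(\mathbf 1e_v^T-e_v\mathbf 1^T)/(N-1)$. This matrix is skew and has norm $(N-1)^{-1/2}$. With $\sigma=1/2$ and $\Lambda>0$, put

$$F(x)=\Lambda\Big[x-\mathbf 1+\sum_v\chi(|x-e_v|)\,S_v(x-e_v)\Big].$$

The summands have disjoint supports. On the $v$th support, $F'/\Lambda$ is within $\varepsilon$ of $I+\chi S_v$. Hence

$$\|\operatorname{sym}F'-\Lambda I\|\le\varepsilon\Lambda,\qquad\|F'\|\le\Big(\sqrt{\tfrac N{N-1}}+\varepsilon\Big)\Lambda.\tag{8}$$

Also $F^v(te_v)=\Lambda(t-1)$ for all $t$. For $t$ in a neighborhood of $1$ that does not depend on $\Lambda$,

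$$\sum_v\nabla F^v(te_v)=\Lambda\sum_v\Big(e_v-\frac{\mathbf 1-e_v}{N-1}\Big)=0.\tag{9}$$

**Example 5.** Let $N\ge3$ and

$$k_N=\sqrt{N-1}\,\Big(3+\frac\pi2-\frac8N\Big)>\frac52 .$$

For every $\varepsilon_0>0$ we construct a smooth map $G$ that commutes with permutations of the coordinates and satisfies

$$\|\operatorname{sym}G'\|\le1+\varepsilon_0,\qquad\|G'\|\le C,\qquad|k-k_N|\le\varepsilon_0,\tag{10}$$

where

$$k=-\frac1N\sum_v\int_0^1\langle e_v,G'(te_v)\mathbf 1\rangle\,dt.$$

*The planar field.* On the half-plane $\{(z,r):r\ge0\}$ use polar coordinates $(R,\vartheta)$, with unit vectors $e_R,e_\vartheta$. Define

$$g=(g_1,g_2)=\begin{cases}R\,(e_R-2\vartheta e_\vartheta),&0\le\vartheta\le\pi/4,\\ \big((1+\frac\pi2)r,\ (1-\frac\pi2)z\big),&\pi/4\le\vartheta\le3\pi/4,\\ R\,(-e_R-2(\pi-\vartheta)e_\vartheta),&3\pi/4\le\vartheta\le\pi.\end{cases}$$

The formulas agree on the common rays, so $g$ is Lipschitz. In the outer sectors $\operatorname{sym}g'=\pm\operatorname{diag}(1,-1)$ in the polar frame. In the middle sector $\operatorname{sym}g'=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ in the Cartesian frame. Since $g_2(z,0)=0$ and $|\partial_rg_2|\le1$, we have $|g_2|\le r$.

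*Extension to $\mathbb R^N$.* Let $d=\mathbf 1/\sqrt N$. Write $x=zd+x'$ with $x'\perp d$, and put $r=|x'|$. Define

$$G_0(x)=g_1(z,r)\,d+g_2(z,r)\,x'/r,$$

where the last term is zero when $r=0$. Almost everywhere, $G_0'$ acts as $g'$ on $\operatorname{span}(d,x')$ and as multiplication by $g_2/r$ on the orthogonal complement. Thus $G_0$ is Lipschitz with an absolute constant, and $\|\operatorname{sym}G_0'\|\le1$.

The ray through $e_v$ makes an angle $\vartheta_N=\arccos(1/\sqrt N)$ with $d$, so it lies inside the middle sector. Along this ray $G_0'$ equals a constant matrix $A_v$. Put

$$\nu_v=\frac{\mathbf 1-e_v}{\sqrt{N-1}},\qquad\gamma=1-\frac2N .$$

Then $d=e_v\cos\vartheta_N+\nu_v\sin\vartheta_N$ and

$$\langle e_v,A_vd\rangle=\Big(1-\frac\pi2\Big)\sin\vartheta_N.\tag{11}$$

The plane with orthonormal basis $(e_v,\nu_v)$ is invariant under $\operatorname{sym}A_v$. In this basis $\operatorname{sym}A_v$ has diagonal entries $\pm\sqrt{1-\gamma^2}$ and off-diagonal entry $\gamma$. Subtracting $4\gamma s\,e_v\nu_v^T$ from $A_v$ changes only the off-diagonal entry, to $\gamma(1-2s)$. Therefore

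$$\|\operatorname{sym}(A_v-4\gamma s\,e_v\nu_v^T)\|\le1\qquad(0\le s\le1).\tag{12}$$

*Thin layers.* Take $0<\sigma<\varepsilon<1/4$. Let $G_1$ be the convolution of $G_0$ with a radial mollifier of radius $\sigma$. Choose a smooth $\psi:\mathbb R\to[0,1]$ supported in $[\varepsilon,1]$ and equal to $1$ on $[2\varepsilon,1-\varepsilon]$. Define

$$G(x)=G_1(x)-4\gamma\sum_v\psi(x^v)\,\chi(|x^{-v}|)\,\langle\nu_v,x\rangle\,e_v.$$

The summands are supported in the disjoint tubes $\{\varepsilon\le x^v\le1,\ |x^{-v}|\le\sigma\}$. Outside the tubes, $\|\operatorname{sym}G'\|\le1$. For fixed $N$ and $\varepsilon$ and sufficiently small $\sigma$, (7) gives

$$G'=A_v-4\gamma\psi\chi\,e_v\nu_v^T+O(\varepsilon)$$

on the $v$th tube. By (12), $\|\operatorname{sym}G'\|\le1+O(\varepsilon)$ everywhere, and $\|G'\|\le C$. By (11),

$$k=-\sqrt N\sin\vartheta_N\Big(1-\frac\pi2-4\gamma\Big)+O(\varepsilon\sqrt N)=k_N+O(\varepsilon\sqrt N).$$

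Taking $\varepsilon$ small proves (10). In particular $K_N\ge k_N$.

## 3. Properties of $V_{\alpha\beta}$

The first lemma is the basic computation of [2], rewritten in terms of $F'$.

**Lemma 6.** *For $\beta>\alpha>0$,*

$$\langle\nabla V_{\alpha\beta}(x),y_\beta-y_\alpha\rangle\ge T(x;y_\beta,y_\alpha).\tag{13}$$

*Moreover, for all $x,y,d$,*

$$T(x;y,y+d)=\sum_v\int_0^1\langle u_v,F'(y^v+td^v,x^{-v})\,d\rangle\,dt.\tag{14}$$

*Proof.* By (1), the two sides of (13) differ by $\langle r_\alpha,y_\beta-y_\alpha\rangle+\langle r_\beta,y_\alpha-y_\beta\rangle\ge0$. The $v$th term of $T(x;y,y+d)$ is the integral of $\langle\nabla^2\theta_v\,u_v,d\rangle$ along the indicated segment. By symmetry of the Hessian, the integrand equals $\langle u_v,\nabla^2\theta_v\,d\rangle=\langle u_v,F'd\rangle$. ∎

When $y=x$, the right side of (14) has the form (6). To estimate $K_N$ we use the following consequence of $\|\operatorname{sym}G'\|\le1$:

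$$|\langle G(a)-G(b),a-b\rangle|\le|a-b|^2\qquad\text{for all }a,b.\tag{15}$$

The next proof adds up such inequalities along the members of Michell's truss: two tangent bars, two circular arcs, and the radii of the arcs.

**Lemma 7.** *Let $G$ be $C^1$ with $G(0)=0$ and $\|\operatorname{sym}G'\|\le1$. Let $|d|=1$, $p\perp d$ and $0<R<|p|$. Put*

$$\Gamma(R)=\frac{G(Rd)-G(-Rd)}{2R},\qquad\vartheta=\arcsin\frac R{|p|}.$$

*Then*

$$|\langle G(p),d\rangle+\langle\Gamma(R),p\rangle|\le(\cot\vartheta+2\vartheta)\,|p|.\tag{16}$$

*If $\Pi$ is the orthogonal projection onto $d^\perp$, then for all $R,R'>0$,*

$$|\Pi(\Gamma(R)-\Gamma(R'))|\le C\,(1+|\log(R/R')|).\tag{17}$$

*Proof.* Put $e=p/|p|$, $a(s)=d\cos s+e\sin s$, $b(s)=a'(s)$ and $w(s)=\langle G(Ra(s)),b(s)\rangle$. By (15),

$$|w'(s)|=\big|R\langle G'(Ra)b,b\rangle-\langle G(Ra),a\rangle\big|\le2R.$$

Hence $w(\vartheta)+w(\pi-\vartheta)$ is within $4R\vartheta$ of $w(0)+w(\pi)=2R\langle\Gamma(R),e\rangle$.

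For $s=\vartheta$ and $s=\pi-\vartheta$, the vector $p-Ra(s)$ is parallel to $b(s)$ and has length $|p|\cos\vartheta$. So (15) gives $|\langle G(p),b(s)\rangle-w(s)|\le|p|\cos\vartheta$. Since $b(\vartheta)+b(\pi-\vartheta)=-2d\sin\vartheta$, we obtain

$$\big|2\sin\vartheta\,\langle G(p),d\rangle+2R\langle\Gamma(R),e\rangle\big|\le2|p|\cos\vartheta+4R\vartheta.$$

Division by $2\sin\vartheta=2R/|p|$ gives (16).

Now let $R/2\le R'\le R$, and let $e\perp d$ be any unit vector. Apply (16) with $p=\sqrt2Re$ to both $R$ and $R'$, and subtract. This gives $|\langle\Gamma(R)-\Gamma(R'),e\rangle|\le C$. Chaining over dyadic scales gives (17). ∎

**Lemma 8.** *For every $N\ge2$ we have $K_N\le6\sqrt N-3$. Moreover,*

$$K_N=\Big(3+\frac\pi2\Big)\sqrt N+O(N^{1/4}).$$

*Proof.* By translation and scaling, assume $x=0$, $G(0)=0$, $\rho=1$ and $|d|=1$. Put $s_v=|u_v|$. Then $\langle u_v,d\rangle=s_v^2$, $\sum_v s_v^2=1$ and $\sum_v s_v\le\sqrt N$. Integrating the identity $\langle u_v,G'd\rangle=2\langle u_v,(\operatorname{sym}G')d\rangle-\langle d,G'u_v\rangle$ gives

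$$\sum_v\int_0^1\langle u_v,G'(tu_v)d\rangle\,dt\ge-2\sqrt N-S,\qquad S:=\sum_v\langle G(u_v),d\rangle.\tag{18}$$

*The explicit bound.* Let $s=1/\sqrt N$. Apply (15) to the pairs $(u_v,sd)$ and sum over $v$:

$$sS\le\sum_v\langle G(u_v),u_v\rangle+(Ns-1)\langle G(sd),d\rangle+\sum_v|u_v-sd|^2.$$

By (15), the first two terms are at most $1$ and $(Ns-1)s=1-s$. The third equals $2-2s$. Thus $S\le4\sqrt N-3$, and (18) gives $K_N\le6\sqrt N-3$.

*The asymptotic bound.* Let $p_v=\Pi u_v=u_v-s_v^2d$. Then $\sum_vp_v=0$ and $|p_v|\le s_v$. By (15), $\langle G(u_v),d\rangle\le\langle G(p_v),d\rangle+s_v^2$. Indices with $p_v=0$ contribute nothing to the remaining sums and are omitted.

Put $\varepsilon=N^{-1/4}$. Let $R_v$ be the largest integer power of $1+\varepsilon$ that does not exceed $|p_v|/\sqrt2$. The angle in (16) is then $\pi/4+O(\varepsilon)$, so

$$S\le1+\Big(1+\frac\pi2+C\varepsilon\Big)\sqrt N-\sum_v\langle\Gamma(R_v)-\Gamma(1),p_v\rangle.\tag{19}$$

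We inserted $\Gamma(1)$ using $\sum_v p_v=0$.

By (17), the terms of the last sum with $|p_v|<1/N$ have total absolute value $O(\log N)$. For the other terms, $R_v$ takes at most $M=O(\varepsilon^{-1}\log N)$ values, and $|\Pi(\Gamma(R_v)-\Gamma(1))|=O(\log N)$. Group these terms by the value of $R_v$. For each group $J$, orthogonality gives

$$\Big|\sum_{v\in J}p_v\Big|\le\Big|\sum_{v\in J}u_v\Big|=\Big(\sum_{v\in J}s_v^2\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality, the groups contribute $O(\sqrt M\log N)=O(N^{1/4})$ in all. Now (18) and (19) give $K_N\le(3+\frac\pi2)\sqrt N+O(N^{1/4})$. Example 5 gives the matching lower bound. ∎

It remains to turn vector fields into games with local minimizers. Every smooth $F:\mathbb R^N\to\mathbb R^N$ with $\operatorname{sym}F'\succeq\mu I$, $\mu>0$, is the pseudo-gradient of the *scalar game*

$$\theta_v(x)=\int_0^{x^v}F^v(t,x^{-v})\,dt,\qquad X=[-2,2]^N.\tag{20}$$

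If $t_\alpha\in(0,2)$ satisfies $F^v(t_\alpha e_v)+\alpha t_\alpha=0$ for all $v$, then $y_\alpha(0)=t_\alpha\mathbf 1$. In that case the implicit function theorem shows that $y_\alpha$ and $V_\alpha$ are smooth near $0$.

**Lemma 9.** *For the game (20), consider either*

- *$U=V_{\alpha\beta}$, with $y_\beta(0)=a\mathbf 1$, $y_\alpha(0)=b\mathbf 1$ and $0<a<b<2$; or*
- *$U=V_0$, with $a=0$, $y_0(0)=b\mathbf 1$ and $0<b<2$.*

*Then $U(0)>0$ and*

$$\nabla U(0)=-\sum_v\int_a^b\nabla F^v(te_v)\,dt.\tag{21}$$

*If this vector is zero, there is a smooth perturbation of the costs, changing $F'$ by an arbitrarily small amount uniformly on $\mathbb R^N$, after which $0$ is a strict local minimizer of $U$ with the same value.*

*Proof.* Positivity follows from Theorem 2(a) in the first case and from uniqueness of $y_0(0)\neq 0$ in the second. The maximizers are interior, so the terms $r_\alpha,r_\beta$ in (1) vanish. Since $\frac{d}{dt}\nabla\theta_v(te_v)=\nabla F^v(te_v)$, we obtain (21).

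Choose a smooth function $\Xi$ that equals $0$ on a neighborhood of $(-\infty,a]$ and $1$ on a neighborhood of $[b,\infty)$. Fix a smooth cutoff $\chi_0$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Replace $\theta_v$ by

$$\theta_v(x)-\lambda\,\Xi(x^v)\,|x^{-v}|^2\chi_0(|x^{-v}|/\sigma).$$

For fixed $\lambda$, the change in $F'$ tends to zero uniformly as $\sigma\to0$. In particular the game stays strongly monotone for small $\sigma$.

Since $\Xi'=0$ near $a$ and near $b$, the old maximizers still satisfy the optimality conditions for $x$ near $0$. They are therefore unchanged. Near $0$, the new function $U$ equals the old one plus

$$\lambda\sum_v|x^{-v}|^2=\lambda(N-1)|x|^2.$$

Choose first $\lambda>\|\nabla^2U(0)\|$, and then $\sigma$ small. ∎

## 4. Two Thresholds for Solving the GNEP

We begin with fixed parameters.

**Theorem 10.** *Let $\beta>\alpha>0$.*

(a) *If the game belongs to $\mathcal G_N(\kappa)$ with $\kappa<\sqrt{N/(N-1)}$, then every stationary point of $V_{\alpha\beta}$ is the normalized Nash equilibrium.*

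(b) *For every $\varepsilon\in(0,1/2)$ there are $\Lambda>0$ and a smooth game on $[-2,2]^N$ satisfying (8) for which $V_{\alpha\beta}$ has a strict local minimizer with positive value.*

*Proof.* (a) Let $L=\kappa\mu$, $|d|=1$ and $s_v=|u_v|$. At any point, $F'd=cd+w$ with $c\ge\mu$, $w\perp d$ and $|w|\le\sqrt{L^2-\mu^2}$. Hence

$$\langle u_v,F'd\rangle\ge\mu s_v^2-\sqrt{L^2-\mu^2}\;s_v\sqrt{1-s_v^2}.$$

By the Cauchy–Schwarz inequality, $\sum_vs_v\sqrt{1-s_v^2}\le\sqrt{N-1}$. By (14) and homogeneity,

$$T(x;y_\beta,y_\alpha)\ge\Big(\mu-\sqrt{(N-1)(L^2-\mu^2)}\Big)|y_\alpha-y_\beta|^2,$$

and the coefficient is positive. At a stationary point, (13) forces $y_\alpha=y_\beta$. Then (1) gives $(\beta-\alpha)(x-y_\beta)=0$, so $V_{\alpha\beta}(x)=0$.

(b) Take the scalar game of Example 4, with $\varepsilon/2$ in place of $\varepsilon$. Here $t_\alpha=\Lambda/(\Lambda+\alpha)$ and $t_\beta=\Lambda/(\Lambda+\beta)$. For large $\Lambda$, (9) holds on all of $[t_\beta,t_\alpha]$. By (21), $\nabla V_{\alpha\beta}(0)=0$. Apply Lemma 9, changing $F'$ by at most $\varepsilon\Lambda/2$. ∎

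The game in (b) depends on the pair $(\alpha,\beta)$ through its scale $\Lambda$. It violates both (2) and (3). For small $\varepsilon$ it nevertheless satisfies Assumption 2, so the following method solves it.

**Algorithm 11** ([1, Algorithm 11]). Choose $x^0\in\mathbb R^n$ and $\beta_0>\alpha_0>0$. Choose summable sequences $\xi_k,\eta_k\ge0$ with $\xi_k+\eta_k>0$, and a continuous $\varphi:\mathbb R_+\to\mathbb R_+$ that vanishes only at $0$. Write $a_k(x)=V_{\alpha_k\beta_k}(x)/(\beta_k-\alpha_k)$.

*Iteration $k\ge1$.* Choose $0<\alpha_k\le\alpha_{k-1}/2$ and $\beta_k\ge2\beta_{k-1}$ such that

$$a_k(x^{k-1})\le(1+\xi_k)\,a_{k-1}(x^{k-1})+\eta_k.\tag{22}$$

Starting from $x^{k-1}$, apply a descent method to $V_{\alpha_k\beta_k}$ until

$$|\nabla V_{\alpha_k\beta_k}(x)|\le\varphi(a_k(x)),\tag{23}$$

and call the resulting point $x^k$. The decrease per step of the descent method must be bounded away from zero whenever $x$ is bounded and the gradient is bounded away from zero.

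Condition (22) can always be met [1, Lemma 7]. Steepest descent with an Armijo rule and any fixed cap on the step length is an admissible descent method.

**Theorem 12.** *Under Assumptions 1 and 2, let $x^*$ be the normalized Nash equilibrium. In every run of Algorithm 11, either $x^k\to x^*$, or some iteration never ends and its inner iterates converge to $x^*$.*

*Proof.* The first two steps follow [1] and do not use (3).

*Step 1.* Suppose iteration $k$ never ends. Its iterates are bounded by Theorem 2(a). If their values stayed bounded away from zero, the failure of (23) would keep the gradients bounded away from zero. The values would then tend to $-\infty$, which is impossible. So the values tend to zero, and the iterates converge to $x^*$.

*Step 2.* Suppose every iteration ends. By (22) and summability, $a_k(x^k)$ is bounded. By Theorem 2(a), $x^k$ is bounded. Write $y_{\alpha_k}$ and $y_{\beta_k}$ for the maximizers at $x^k$.

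The gradients in (23) are bounded, so (1) shows that $\beta_k(x^k-y_{\beta_k})$ is bounded. Consequently $x^k-y_{\beta_k}\to0$, and $V_{\alpha_k\beta_k}(x^k)$ is bounded. Thus $a_k(x^k)\to0$, and (23) gives $\nabla V_{\alpha_k\beta_k}(x^k)\to0$.

*Step 3.* Take a subsequence along which $x^k\to\bar x$ and $y_{\alpha_k}\to\bar y$. Then $y_{\beta_k}\to\bar x$, so $\bar x\in X$. Since $\alpha_k\to0$, the point $\bar y$ maximizes $\Psi(\bar x,\cdot)$ over $X$. Passing to the limit in (13) gives $T(\bar x;\bar x,\bar y)\le0$.

Put $d=\bar y-\bar x$, $m=(L+\mu)/2$ and $\rho=(L-\mu)/2$. The map $G(x)=\tilde F(x)-mx$ satisfies $\|\operatorname{sym}G'\|\le\rho$. The convex terms $f_v$ contribute nonnegatively to (14). Therefore (6) and (14) give

$$0\ge T(\bar x;\bar x,\bar y)\ge(m-K_N\rho)\,|d|^2.$$

Assumption 2 says that $m>K_N\rho$. Hence $\bar y=\bar x$ and $V_0(\bar x)=0$. Every cluster point of the bounded sequence $x^k$ thus equals $x^*$. ∎

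The next theorem shows that this range of condition numbers is asymptotically the largest possible.

**Theorem 13.** *For every $N\ge3$ there is a smooth game on $X=[-2,2]^N$, belonging to $\mathcal G_N(\kappa)$ with*

$$\kappa\le1+\frac4{(6+\pi)\sqrt N}+\frac CN,$$

*that has the following properties. There are a ball $B=\{|x|\le r\}\subset\operatorname{int}X$ containing no equilibrium, numbers $\bar\beta>\bar\alpha>0$, and a neighborhood $\mathcal U$ of $0$ such that:*

(a) *for all $0<\alpha\le\bar\alpha$ and $\beta\ge\bar\beta$, the function $V_{\alpha\beta}$ has a local minimizer in the interior of $B$;*

(b) *if $x^0\in\mathcal U$, $\alpha_0\le\bar\alpha$, $\beta_0\ge\bar\beta$, and all descent steps have length at most $r/2$, then every iterate of Algorithm 11 lies in $B$.*

*Proof.* Take $G$ and $k$ from Example 5 with $\varepsilon_0=1/(10N)$. Define

$$F(x)=x+\frac{G(x)}k-c\,\mathbf 1,$$

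where $c$ is chosen so that $F^v(e_v)=0$. By symmetry one value of $c$ works for all $v$. By (10),

$$\operatorname{sym}F'\succeq\Big(1-\frac{1+\varepsilon_0}k\Big)I\succeq\frac12I,\qquad\|F'\|^2\le1+\frac{2(1+\varepsilon_0)}k+\frac{C^2}{k^2}.$$

The condition number is therefore at most

$$1+\frac2k+O\Big(\frac1N\Big)=1+\frac4{(6+\pi)\sqrt N}+O\Big(\frac1N\Big).$$

In the scalar game (20) we have $y_0(0)=\mathbf 1$. By (21) and symmetry, $\nabla V_0(0)$ is a multiple of $\mathbf 1$. By the definition of $k$,

$$\langle\nabla V_0(0),\mathbf 1\rangle=-N-\frac1k\sum_v\int_0^1\langle e_v,G'(te_v)\mathbf 1\rangle\,dt=0.$$

Apply Lemma 9, changing $F'$ by at most $\varepsilon_0$. The bound on $\kappa$ is preserved, and $0$ becomes a strict local minimizer of $V_0$ with $V_0(0)>0$.

Choose $r<2$ such that $V_0>V_0(0)$ on $B\setminus\{0\}$. Then $B$ contains no equilibrium, and

$$\delta:=\min_{r/2\le|x|\le r}V_0(x)-V_0(0)>0.$$

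For $x\in X$ we have $0\le V_0-V_\alpha\le\frac\alpha2(\operatorname{diam}X)^2$. Convexity gives $\Psi(x,y)\le\langle F(x),x-y\rangle$, so also $0\le V_\beta(x)\le|F(x)|^2/(2\beta)$. Hence, for a constant $M$ depending on the game,

$$0\le V_0-V_{\alpha\beta}\le M(\alpha+1/\beta)\qquad\text{on }X.\tag{24}$$

Choose $\bar\beta>\bar\alpha>0$ with $M(\bar\alpha+1/\bar\beta)\le\delta/2$.

(a) By (24), $V_{\alpha\beta}>V_0(0)\ge V_{\alpha\beta}(0)$ on the annulus $r/2\le|x|\le r$. The minimum over $B$ is therefore attained in the interior.

(b) Let $\mathcal U=\{x:|x|<r/2,\ V_0(x)<V_0(0)+\delta/2\}$ and $\omega_j=M(\alpha_j+1/\beta_j)$. The update rule gives $\sum_{j\ge1}\omega_j\le\omega_0\le\delta/2$.

Suppose all iterates so far have norm less than $r/2$. Let $z$ be the next iterate, produced during iteration $j$. Then $z\in B$. Each descent step decreases the current merit function. By (24), the parameter change following iteration $i$ raises the current value by at most $\omega_i$. Using (24) once more at $z$, we get

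$$V_0(z)\le V_0(x^0)+\sum_{i=1}^j\omega_i<V_0(0)+\delta.$$

Hence $|z|<r/2$, and induction completes the proof. ∎

The proof of (b) does not use (22) or (23). No other stopping rule for the inner iterations would remove the trap.

**Corollary 14.** *The thresholds satisfy (4) for every $N\ge2$, and they satisfy (5).*

*Proof.* Theorem 10 gives the value of $\kappa_N^{\rm fix}$. Theorem 12 gives $\kappa_N^{\rm adj}\ge(K+1)/(K-1)$ for every $K\ge K_N$ with $K>1$. The choice $K=6\sqrt N-3$ yields the last inequality in (4). After squaring, the strict inequality in (4) is equivalent to $6\sqrt N(\sqrt N-1)^2>1$, which holds for $N\ge2$.

The asymptotic estimate in Lemma 8 gives the lower bound in (5). Theorem 13(b) gives the upper bound. ∎

We have not determined the exact value of $\kappa_N^{\rm adj}$ for a fixed $N$.
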